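# Dimension-Free Robustness to Lipschitz Misspecification in Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns an unknown linear plant must cope with the plant being only approximately linear and time-invariant. Existing efficient controllers tolerate a model error that vanishes with the dimension, while those that tolerate constant error have doubly exponential $\ell_2$-gain bounds. We show that randomization removes this trade-off for Lipschitz model errors, which may be time-varying and have unbounded memory. Our controller handles underactuated and partially observed plants, runs in polynomial time, and has singly exponential gain with high probability. The error it tolerates does not depend on the dimension. For linear unmodelled dynamics, the tolerance is within a factor of five of the best possible with a known nominal plant. We also prove that no deterministic controller has such a guarantee, and that the Lipschitz condition cannot be weakened to a norm bound.

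## 1 Introduction

Learning to stabilize an unknown linear system along a single trajectory is a basic problem in online control. Physical systems, however, are only close to linear models. Since the example of Rohrs et al. [16], it has been known that an adaptive controller can be destabilized by small unmodelled dynamics.

Chen, Ghai, Hazan and Megretski [2] made this issue quantitative. They allow a model error of size $h$ relative to the trajectory, and measure performance by the $\ell_2$-gain from disturbances to the trajectory. Three approaches are available.

- The small-gain theorem makes any finite-gain controller robust. Since learning forces a gain exponential in the dimension [3], the resulting $h$ is exponentially small.
- Exhaustive search over controllers [4] tolerates constant $h$. It takes exponential time, and its gain bound is doubly exponential.
- For *fully actuated* systems with $p$ states, the efficient controller of [2] tolerates $h\le 1/(12\sqrt p)$ with singly exponential gain.

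The authors of [2] single out underactuated systems as their most important open question. They also ask about dimension-independent robustness, partial observation, and model errors that depend on the inputs. We study these questions together:

> *Can an **efficient** controller stabilize an unknown underactuated plant, with singly exponential gain, under an amount of misspecification that **does not shrink with the dimension**?*

The answer is yes, provided that the controller is randomized and the error is small in the Lipschitz sense. Let $\gamma$ be the gain achievable with a known nominal plant, and let $M$ bound the size of that plant.

- We give a randomized polynomial-time controller with singly exponential gain that tolerates every model error with Lipschitz constant $h\le 1/(10\gamma^2M)$.
- For linear time-varying errors it tolerates $h\le 1/(5\gamma)$. No controller tolerates $h=1/\gamma$ on the whole class, even if it knows the nominal plant.
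- Both provisos are necessary. Deterministic controllers need doubly exponential gain even for memoryless linear errors. So do randomized controllers under the norm bound of [2] alone.

### 1.1 Related Work

**Learning to stabilize.** The closest work is [2]. We take from [2, 3] the use of probes of rapidly increasing amplitude, and from [2] the use of restarts when the disturbance level is unknown. Other work treats finite sets of models [15], finds the exact value of a scalar problem [8], or exploits a small unstable subspace [9, 21].

**Randomized identification.** Random inputs are known to remove the bias caused by obliviously chosen noise [7, 19], and to permit estimation of time-varying systems [13]. These works assume (marginal) stability or a known stabilizing controller. We have neither, and our model error reacts to the probes.

**Techniques.** Gradually removing a discount factor is due to [10, 14], and alternating identification with redesign appears in [12]. We also use spherical smoothing [6], the averaging of time-varying operators over shifts [18], and perceptron-type updates in the tradition of Yakubovich [20]. Our lower bound adapts the near-orthogonality argument for misspecified linear bandits [5, 11].

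## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean and spectral norms, and $|\cdot|_F$ for the Euclidean norm of all entries or coefficients. For a signal $x=(x_t)_{t\ge0}$, let $\|x\|_t^2=\sum_{k\le t}|x_k|^2$ and $\|x\|=\sup_t\|x\|_t$.

A *filter* is a power series $X(q)=\sum_{l\ge0}X[l]q^l$ with real matrix coefficients, where $q$ acts as the unit delay. On a finite horizon we identify it with a block Toeplitz matrix. Put
$$X_s(q)=X(sq),\qquad \|X\|_{(r)}=\sup_{|q|<r}|X(q)|,\qquad \|X\|=\|X\|_{(1)}.$$
Then $\|Xx\|_t\le\|X\|\|x\|_t$. Write $X\preccurlyeq Y$ if $\|Xx\|_t\le\|Yx\|_t$ for all $x$ and $t$.

For $0<s\le1$, the sum $\sum_{k\le t}s^{2k}|x_k|^2$ is a nonnegative combination of the quantities $\|x\|_k^2$. Inequalities that hold on every prefix therefore survive discounting. In particular,
$$X\preccurlyeq Y\ \Longrightarrow\ X_s\preccurlyeq Y_s. \tag{1}$$

**Misspecified plants.** At time $t$ the controller observes $y_t\in\mathbb R^p$ and then chooses $u_t\in\mathbb R^m$. Let $z_t=(y_t,u_t)$ and $n=p+m$. The plant is
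$$Rz=\Delta(z)+f, \tag{2}$$
where $R$ is an unknown $p\times n$ filter with $R[0]=[I_p\ \ 0]$. The disturbance $f$ may be chosen adaptively, subject to $\|f\|\le F$ for an unknown number $F$.

**Assumption 1 (nominal plant).** There is a filter $\Phi$ with $R\Phi=I$ such that
$$\|\Phi\|\le\gamma,\qquad \|R\|\le M,\qquad \|\Phi\|_{(1+1/\kappa)},\ \|R\|_{(1+1/\kappa)}\le\kappa .$$
The controller knows only the bounds $\kappa\ge2$ and $1\le\gamma,M\le\kappa$.

Here $\Phi$ is the closed-loop map from $f$ to $z$ under a controller designed for $R$. By the small-gain theorem, that controller tolerates $h<1/\gamma$. Every strictly causal, stabilizable and detectable linear system satisfies Assumption 1 for some bounds, by coprime factorization [22].

**Assumption 2 (misspecification).** The map $\Delta$ is fixed independently of the controller's random choices, $\Delta(0)=0$, and
$$\|\Delta(z)-\Delta(z')\|_t\le h\|z-z'\|_{t-1}\quad\text{for all }z,z',t.$$

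We speak of the *linear case* when $\Delta$ is linear, possibly time-varying, and of the *general case* when linearity is not assumed.

**Example 1 (state feedback).** Let $y_0=f_0$ and $y_{t+1}=\varphi_t(y_t,u_t)+f_{t+1}$. Suppose that $\varphi_t(0)=0$ and that the Jacobian of $\varphi_t$ stays within $h$ of $[A\ B]$. Take $R=[I-qA\ \ -qB]$. If a stabilizing feedback $K$ achieves gain $\gamma$ on $(A,B)$, then both assumptions hold with
$$\Phi=\begin{bmatrix}I\\K\end{bmatrix}(I-q(A+BK))^{-1},\qquad M=1+|[A\ B]|,\qquad \kappa=\max\{4\gamma,2M\}.$$
This is verified in Appendix A.1.

The scalar system $A=1-1/\gamma$, $B=0$ belongs to this class. An error of size $1/\gamma$ turns it into $y_{t+1}=y_t+f_{t+1}$, which has infinite gain under every controller.

## 3 Controllers as Encoders of Trajectories

### 3.1 The Challenges of Dimension-Free Robustness

Suppose that an unstable mode can be influenced only through one unknown input direction. A generic input has correlation about $1/\sqrt m$ with that direction, so a small model error can cancel its effect.

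**Theorem 1 (Lower bounds).** Let $\gamma\ge11$ and $0<h<1/\gamma$. There is a family of state-feedback plants with $m$ inputs and $m+1$ states, satisfying Assumption 1 with $M=4$ and $\kappa=4\gamma$, on which a disturbance with $F=1$ forces
$$\log_2\|z\|\ge\tfrac14\exp(h^2\gamma^2m/242)$$
in each of the following situations.

1. For every deterministic controller, it does so for some plant and some memoryless linear $\Delta$ satisfying Assumption 2.
2. For every randomized controller, it does so with probability at least $1/2$ for some plant and some error $\Delta(z)_{t+1}=w(y_t)$ with $|w(y)|\le h|y|$.

The proof is in Appendix A.2. The function $w$ in part 2 is not $h$-Lipschitz. This matters because random probes measure an *average of Jacobians*, and averaging preserves operator-norm bounds in every dimension. The remaining difficulty is to take such measurements on an unstable plant without a stabilizing controller.

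### 3.2 The Proposed Decoders and Encoders

Let $\rho=1/5$ in the linear case and $\rho=1/(10\gamma M)$ in the general case. From now on assume $h\le\rho/\gamma$. For a sufficiently large absolute constant $C$, set
$$\mu=\tfrac{15}{11}\rho,\qquad \Lambda=8\kappa^3,\qquad \beta=1/\lceil C\kappa^8\rceil,\qquad T=\beta^{-6}.$$
Let $L$ be the least integer with $\Lambda(1+\beta)^{-L}\le\beta^2$. Since $\rho\ge1/(10\kappa^2)$, the ratio $\kappa^3\Lambda\beta/\rho$ can be made as small as we like by the choice of $C$.

Put $Q=\Phi R$ and $E=[0\ \ I_m]^\top$. The unknown filter $Q$ vanishes on nominal trajectories and satisfies $Q\Phi=\Phi$. The parameter $s\in(0,1]$ below is a discount factor.

**Definition 1.** A *decoder* is an $n\times m$ filter $D$ of degree at most $L$ with $\|D\|_{(1+\beta)}\le2$ and $D[0]=ED_0$ for some matrix $D_0$. It is *good at $s$* if $[\Phi_s\ D]$ is invertible on $|q|<1+\beta$ and
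$$\big\|[\Phi_s\ D]^{-1}\big\|_{(1+\beta)}\le\Lambda,\qquad Q_sD\preccurlyeq\mu D. \tag{3}$$

The first condition gives $D$ a causal left inverse, so $\|x\|_t\le\Lambda\|Dx\|_t$.

**Definition 2.** The set $\mathcal W(D)$ of *encoders* consists of the $m\times n$ filters $W$ of degree at most $L$ with $W[0]D[0]=I$ and $|W|_F\le\Lambda\sqrt{m(L+1)}$. An encoder is *safe* (for $D$ at $s$) if, for all $z$ and $t$,
$$\|Q_sz\|_t\le1.01\rho\|z\|_t\ \Longrightarrow\ \|z-DWz\|_t\le\tfrac23\|z\|_t. \tag{4}$$

### 3.3 Rationale of the Definitions

Since $W[0]E=D_0^{-1}$, the controller can choose $u_t$ to give $(Wz)_t$ any value. Suppose that it enforces $Wz=0$ with a safe encoder at $s=1$. A trajectory much larger than the disturbance would satisfy the premise of (4) and violate its conclusion. A safe encoder at $s=1$ is therefore a stabilizing controller.

**Lemma 2.** If $D$ is good at $s$, then $\mathcal W(D)$ contains a safe encoder $W^*$. In the general case, moreover, the convex constraints
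$$W\in\mathcal W(D),\qquad\|I-DW\|\le2\gamma M,\qquad\|D-DWD\|\le\frac1{20\Lambda} \tag{5}$$
are feasible, and all their solutions are safe.

The proof is in Appendix A.3. At the larger tolerance of the linear case we learn the encoder from data instead.

## 4 ARC: Annealed Randomized Control

### 4.1 Algorithm Design

The algorithm raises $s$ from $\beta$ to $1$ while maintaining a good decoder. It uses parameters $\Gamma,U,N$ and $\mathsf A$, fixed in Appendix B. The numbers $\Gamma,U,N$ and $\log\mathsf A$ are polynomial in $n$ and $\kappa$.

**Runs.** A *run* with probe $v$, started at time $t_0$, uses the rescaled signal
$$\hat z_k=s^kz_{t_0+k}/\alpha,\qquad\alpha=\mathsf A\|z\|_{t_0-1},$$
and chooses the inputs so that $W\hat z=v$. If $s<1$, the run lasts $T$ steps, and $v$ is drawn uniformly from the unit sphere of $\mathbb R^d$, where $d=mT$. If $s=1$, then $v=0$ and there is no time limit. In either case the run stops, and is said to *overflow*, as soon as $\|\hat z\|_k>10$.

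**Batches.** A *batch* consists of $N$ consecutive runs with independent probes, and is abandoned at the first overflow. From a completed batch $(v^j,\hat z^j)_{j\le N}$ we form
$$\hat H=\frac dN\sum_j\hat z^j(v^j)^\top,\qquad \hat\Sigma(x)=\frac d{2N}\sum_j\big((d+2)\langle v^j,x\rangle^2-|x|^2\big)\hat z^j(\hat z^j)^\top .$$
Let $\hat\Sigma_t(x)$ be the principal block for times $0,\dots,t$.

**Encoder updates.** Define $\ell(W;\Sigma)=\operatorname{tr}[(I-DW)\Sigma(I-DW)^\top]$. An *update with $\Sigma$* replaces $W$ by the Euclidean projection onto $\mathcal W(D)$ of
$$W-\frac{\beta^2}{2\Gamma^2}\nabla_W\ell(W;\Sigma).$$

**The next decoder.** Average the block diagonals of $\hat H$:
$$\hat G[l]=\frac1T\sum_{k=0}^{T-1-l}\hat H_{k+l,k}\qquad(0\le l<T), \tag{6}$$
and set the $y$-rows of $\hat G[0]$ to zero. By the matrix Fejér–Riesz theorem [17], there is a real polynomial $O$, invertible on the closed unit disc, such that
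$$O^*O=\hat G^*\hat G+(3\Lambda)^{-2}I\quad\text{on }|q|=1.$$
Let $\Psi=\hat GO^{-1}$, and let $D^+$ be the truncation of $\Psi_{1-3\beta}$ to degree $L$.

> **Algorithm 1 (ARC).**
>
> 1. Play $u_t=0$ up to and including the first time that $y_t\ne0$.
> 2. Start an *epoch*: set $D\leftarrow E$ and $s\leftarrow\beta$.
> 3. Start a *stage*: choose any $W\in\mathcal W(D)$ in the linear case, or a solution of (5) in the general case.
> 4. If $s<1$, perform a batch. If $s=1$, perform a run.
> 5. If a run overflowed, update with $\hat z\hat z^\top/|\hat z|^2$ and go to line 4.
> 6. In the linear case, if some $t<T$ and unit vector $x$ satisfy $\ell(W;\hat\Sigma_t(x))>\frac49\operatorname{tr}\hat\Sigma_t(x)+\beta^2$, update with $\hat\Sigma_t(x)$ and go to line 4.
> 7. Set $D\leftarrow D^+$ and $s\leftarrow s+\beta$, and go to line 3.
>
> If line 3 is infeasible, or a stage calls for more than $U$ updates, *abort* the epoch and go to line 2. In the general case $U=0$.

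### 4.2 Computational Considerations

We count arithmetic operations on real numbers. Problem (5) is a semidefinite program, and line 6 consists of $T$ eigenvalue problems. The polynomial to be factored has polynomial degree and condition number, so standard methods apply [17]. The analysis has inverse-polynomial slack in all three tasks, so that accuracy suffices.

In the unlimited run, the gradient can be accumulated online from the last $2L+1$ samples. Each time step therefore costs $\mathrm{poly}(n,\kappa)$ operations.

## 5 Theoretical Analysis

**Theorem 3 (Dimension-free robustness).** Suppose that Assumptions 1 and 2 hold with
$$h\le\frac1{5\gamma}\ \text{ in the linear case},\qquad h\le\frac1{10\gamma^2M}\ \text{ in the general case}.$$
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$, the entire trajectory of Algorithm 1 satisfies
$$\|z\|\le\exp\big(\mathrm{poly}(n,\kappa)\log(2/\delta)\big)\,F .$$

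The algorithm does not need $F$, $\delta$ or a time horizon. In particular, $z\in\ell_2$ almost surely.

**Proof sketch.** The argument has three steps.

*Step 1: A batch measures an average of linear responses.* An *ensemble* is a bounded random block lower-triangular matrix $H\in\mathbb R^{nT\times mT}$ whose diagonal blocks have zero $y$-rows, and whose realizations satisfy
$$WH=I,\qquad\|Q_sHx\|_t\le\rho\|Hx\|_t\quad\text{for all }x\text{ and }t<T. \tag{7}$$
Let $\varepsilon$ be the inverse-polynomial accuracy fixed in Appendix B.

**Lemma 4.** Suppose that a batch starts with $\|z\|_{t_0-1}\ge F$, and that $W$ is safe in the general case. With conditional probability at least $1-\varepsilon$, either a run overflows, or there is an ensemble $H$ such that $|\hat H-\mathbb EH|_F\le\varepsilon$ and, in the linear case,
$$\big|\hat\Sigma(x)-\mathbb E[Hxx^\top H^\top]\big|_F\le\varepsilon|x|^2\quad\text{for all }x.$$

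Call a batch *accurate* if this event occurs.

*Step 2: Few updates are needed.* Every update moves $W$ closer to the safe encoder $W^*$.

**Lemma 5.** Suppose that a stage starts with $\|z\|_{t_0-1}\ge F$ and with $D$ good at $s$, and that its batches are accurate. Then the stage is not aborted. If $s<1$, the ensemble of its last batch satisfies
$$\mathbb E\|(H-D)x\|_t^2\le\tfrac49\mathbb E\|Hx\|_t^2+2\beta^2\|x\|_t^2\quad\text{for all }x\text{ and }t<T. \tag{8}$$

*Step 3: Errors do not accumulate.* Inequality (8) says that the responses cannot cancel when they are averaged. Their mean thus has relative error at most $1.35\rho<\mu$, which leaves room to increase $s$.

**Lemma 6.** The decoder $E$ is good at $\beta$. If $D$ is good at $s\le1-\beta$, an ensemble $H$ satisfies (8), and $|\hat H-\mathbb EH|_F\le\varepsilon$, then $D^+$ is good at $s+\beta$.

Complete proofs are given in Appendix B.

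## 6 Conclusion

Randomized probing makes dimension-free robustness compatible with polynomial time and singly exponential gain for general stabilizable plants. Theorem 1 shows that this fails if either randomization or the Lipschitz condition is dropped.

Our bounds leave three gaps. The polynomial in the exponent of the gain is large, whereas the lower bound of [3] is linear in the dimension. We do not know whether the constant $1/5$ can be brought close to $1$. We also do not know whether the extra factor $\gamma M$ is necessary for nonlinear errors.

## Appendix A. Proofs for Sections 2 and 3

### A.1 The State-Feedback Example

Only the bounds involving $\kappa$ need checking. For $|q|\le1$, the matrix $X=(I-q(A+BK))^{-1}$ has norm at most $\gamma$. For $1\le\lambda\le1+1/(4\gamma)$,
$$\Phi(\lambda q)=\Phi(q)\big(I-(\lambda-1)(X-I)\big)^{-1},$$
which has norm at most $2\gamma$. Also $\|R\|_{(2)}\le2M$.

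### A.2 Proof of Theorem 1

Let $b=11/\gamma\le1$. For a unit vector $\theta\in\mathbb R^m$, consider the nominal plant with state $y=(\xi,\zeta)\in\mathbb R^m\times\mathbb R$ and dynamics
$$\xi_{t+1}=u_t,\qquad\zeta_{t+1}=2\zeta_t+b\langle\theta,\xi_t\rangle .$$
The feedback $Ky=-(2/b)(2\zeta+b\langle\theta,\xi\rangle)\theta$ gives a closed-loop matrix $A_K$ with $A_K^2=0$ and $KA_K=0$. Hence
$$\|\Phi\|\le1+|A_K|+|K|\le1+5/b+2\sqrt5/b\le\gamma .$$
Also $|[A\ B]|\le\sqrt5$, so Assumption 1 holds by Example 1. The only disturbance is the initial state $(0,1)$.

Run the controller on the *reference system* $\xi^\circ_0=0$, $\xi^\circ_{t+1}=u_t$, $\zeta^\circ_t=2^t$, which does not involve $\theta$. Draw $\theta$ uniformly from the sphere, and let
$$a=h/b,\qquad J=\big\lfloor\tfrac14e^{ma^2/2}\big\rfloor .$$
For a fixed unit vector $e$, we have $\Pr(|\langle\theta,e\rangle|>a)\le2e^{-ma^2/2}$ [1]. By a union bound, with probability at least $1/2$,
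$$b|\langle\theta,\xi^\circ_t\rangle|\le h|\xi^\circ_t|\quad\text{for all }t\le J. \tag{9}$$

For part 1 the reference trajectory is deterministic, so we may fix a $\theta$ satisfying (9). At times $t\le J$ with $\xi_t^\circ\ne0$, add to the $\zeta$-equation the error
$$-b\langle\theta,\xi_t^\circ\rangle\langle\xi_t^\circ,\xi_t\rangle/|\xi_t^\circ|^2 .$$
This is linear in $\xi_t$ and has norm at most $h$. At other times add nothing.

For part 2, add $-b\langle\theta,\xi_t\rangle$ clipped to the interval $[-h|\xi_t|,h|\xi_t|]$. By averaging, some fixed $\theta$ satisfies (9) with probability at least $1/2$ over the controller's choices.

In both cases, on the event (9), the error cancels $b\langle\theta,\xi_t\rangle$ along the reference trajectory. By induction the true and reference trajectories agree through time $J+1$. Thus $\|z\|\ge2^{J+1}$. ∎

### A.3 Proof of Lemma 2

Let $W^\circ$ consist of the last $m$ rows of $[\Phi_s\ D]^{-1}$, so that $W^\circ D=I$. For any signal $z$, put $x=W^\circ z$ and $e=z-Dx$. Then $e$ lies in the range of $\Phi_s$, and so
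$$e=Q_se=Q_sz-Q_sDx .$$
By (3), this gives $(1-\mu)\|Dx\|_t\le\|z\|_t+\|Q_sz\|_t$. With $\eta=\mu/(1-\mu)$, it follows that
$$\|e\|_t\le\|Q_sz\|_t+\eta\big(\|z\|_t+\|Q_sz\|_t\big). \tag{10}$$

Let $W^*$ be the truncation of $W^\circ$ to degree $L$. Cauchy's estimate gives $|W^\circ[l]|\le\Lambda(1+\beta)^{-l}$. Hence $W^*\in\mathcal W(D)$ and $\|W^*-W^\circ\|\le\beta$. Since $\rho\le1/5$ and $\eta\le3/8$, the premise of (4) implies
$$\|z-DW^*z\|_t\le\big(0.202+\tfrac38\cdot1.202+2\beta\big)\|z\|_t\le\tfrac23\|z\|_t .$$

In the general case, $\rho\le1/10$ and $\eta\le1.6\rho$. Using $\|Q_s\|\le\gamma M$ in (10) gives $\|I-DW^*\|\le1.32\gamma M+2\beta$. Also $\|D-DW^*D\|\le4\beta$. Thus $W^*$ satisfies (5).

Finally, let $W$ be any solution of (5). Under the premise of (4), inequality (10) gives $\|e\|_t\le3\rho\|z\|_t$. Since $z-DWz=(I-DW)e+(D-DWD)x$ and $\|x\|_t\le\Lambda\|z\|_t$,
$$\|z-DWz\|_t\le\big(6\gamma M\rho+\tfrac1{20}\big)\|z\|_t=0.65\|z\|_t .\qquad∎$$

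## Appendix B. Theoretical Analysis

Below, "poly" denotes a polynomial in $n$ and $\kappa$. The parameters are fixed in the order $\Gamma,U,\varepsilon,N,\mathsf A$, and the requirements on each involve only earlier ones. In particular, we require
$$\varepsilon\le\min\{\beta/T,\ \beta/(2U+2)\}.$$

Whatever the data, $\|\Psi\|\le1$ and $\Psi[0]$ has zero $y$-rows. Since $(1-3\beta)(1+\beta)\le(1+\beta)^{-1}$, the choice of $L$ gives
$$\|D^+-\Psi_{1-3\beta}\|_{(1+\beta)}\le\beta. \tag{11}$$
So $D^+$ is always a decoder, even in an epoch whose estimates are wrong.

### B.1 Properties of a Run

Split $z=z^{\rm old}+z^{\rm new}$ into its parts before and from time $t_0$. By (2),
$$Rz^{\rm new}=\Delta(z^{\rm new})+\big[\Delta(z)-\Delta(z^{\rm new})-Rz^{\rm old}+f\big].$$
The bracket has norm at most $2\kappa\mathcal E$, where $\mathcal E=\max\{F,\|z\|_{t_0-1}\}$. After rescaling,
$$R_s\hat z=\hat\Delta(\hat z)+\hat f,\qquad W\hat z=v,\qquad\|\hat f\|\le2\kappa\mathcal E/\alpha. \tag{12}$$
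The map $\hat\Delta$ is determined before $v$ is drawn, and it is linear if $\Delta$ is. It vanishes at zero and satisfies the inequality in Assumption 2, because prefix inequalities survive discounting.

Solving (12) for $\hat y_k$ and then for $\hat u_k$, using $|D_0|\le2$, gives
$$\|\hat z\|_k\le C_1\big(\|\hat z\|_{k-1}+|v_k|+|\hat f_k|\big),\qquad C_1=\mathrm{poly}.$$
The same bound holds for differences of solutions. Let $\mathcal H(v)$ be the solution of (12) on $T$ steps with $\hat f=0$. For a suitable $\mathsf A=\exp(\mathrm{poly})$ we obtain three facts.

**(R1)** Every run, finished or not, multiplies $\max\{F,\|z\|_t\}$ by at most $\exp(\mathrm{poly})$. Indeed, $\|\hat z\|\le C_1(11+\|\hat f\|)$, and undoing the rescaling costs a factor of at most $\alpha\beta^{-T}$.

**(R2)** If $\|z\|_{t_0-1}\ge F$, a run with $s<1$ that lasts $T$ steps satisfies
$$|\hat z-\mathcal H(v)|\le2\kappa TC_1^T/\mathsf A\le1/N.$$

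**(R3)** If $\|z\|_{t_0-1}\ge F$ and a run overflows at step $k$, then $\hat z$ satisfies the premise of (4) at $k$, while $\|\hat z-DW\hat z\|_k\ge0.8\|\hat z\|_k$. For the first claim, apply $\Phi_s$ to (12) to get $\|Q_s\hat z\|_k\le\rho\|\hat z\|_k+2\kappa^2/\mathsf A$. The second follows from $\|Dv\|_k\le2$.

### B.2 Proof of Lemma 4

Let $\mathcal H_j$ be the map $\mathcal H$ of the $j$th run. By (12), every increment $g=\mathcal H_j(v)-\mathcal H_j(v')$ satisfies
$$Wg=v-v',\qquad\|Q_sg\|_t\le\rho\|g\|_t. \tag{13}$$
The map is causal, and $\hat y_k$ does not depend on $v_k$. Its Jacobian, wherever it exists, therefore has the required triangular form and satisfies (7).

*General case.* Safety and (13) give $|g|\le3|D(v-v')|$, so $\mathcal H_j$ is $6$-Lipschitz. By the divergence theorem,
$$\mathbb E_v\big[d\,\mathcal H_j(v)v^\top\big]=\mathbb E_\xi\nabla\mathcal H_j(\xi),$$
where $\xi$ is uniform in the unit ball. Let $H=\nabla\mathcal H_j(\xi)$, with $j$ also uniform.

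By (R2), up to an error of $d/N$, the matrix $\hat H-\mathbb EH$ is an average of $N$ martingale differences of Frobenius norm $\mathrm{poly}(d)$. The mean square of this average is at most $\mathrm{poly}(d)/N$. Markov's inequality gives the claim for $N=\mathrm{poly}(d,1/\varepsilon)$.

*Linear case.* Now $\mathcal H_j$ is a matrix $H_j$. Call run $j$ *tame* if $|H_j|\le22\sqrt d$. This is decided before its probe is drawn.

By the Paley–Zygmund inequality, $|\langle v,e\rangle|\ge1/(2\sqrt d)$ with probability at least $3/16$ for any unit vector $e$. By (R2), a run that is not tame therefore overflows with conditional probability at least $3/16$. So the probability that the batch is completed with more than $\sqrt N$ such runs is at most $(13/16)^{\sqrt N}$.

The moments of the sphere give
$$\mathbb E[d\,vv^\top]=I,\qquad\mathbb E\Big[\tfrac d2\big((d+2)\langle v,x\rangle^2-|x|^2\big)vv^\top\Big]=xx^\top .$$
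Up to the error in (R2), a tame run thus contributes conditionally unbiased estimates of $H_j$ and of the coefficients of the quadratic map $x\mapsto H_jxx^\top H_j^\top$. These estimates have norm $\mathrm{poly}(d)$. Apply the same martingale bound, counting runs that are not tame, or not performed, as zero.

In a completed batch every run has $|\hat z^j|\le10$. Discarding at most $\sqrt N$ runs and renormalizing therefore changes the estimates by at most $\mathrm{poly}(d)/\sqrt N$. The claim follows with $H$ uniform over the tame $H_j$ and $N=\mathrm{poly}(d,1/\varepsilon)$. ∎

### B.3 Proof of Lemma 5

Line 3 is feasible by Lemma 2. In the general case $W$ is safe, so (R3) rules out overflows. Then (8) follows from (4) and (7).

Consider the linear case. The gradient of $\ell(\cdot;\Sigma)$ on $\mathcal W(D)$ is bounded by poly times the nuclear norm of $\Sigma$, whatever the horizon. Every $\Sigma$ used in an update has nuclear norm $\mathrm{poly}(d)$. Let $\Gamma=\mathrm{poly}$ bound all these gradients. We claim that the gradient $g$ of each update satisfies
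$$\langle g,W-W^*\rangle\ge\beta^2/2. \tag{14}$$

In line 5, (R3) gives $\ell(W;\Sigma)\ge0.64$ and $\ell(W^*;\Sigma)\le4/9$. Convexity of $\ell(\cdot;\Sigma)$ gives (14).

For line 6, let $\Sigma_t(x)$ be the corresponding block of $\mathbb E[Hxx^\top H^\top]$. Choose $\varepsilon=1/\mathrm{poly}$ so small that, for unit $x$, replacing $\hat\Sigma_t(x)$ by $\Sigma_t(x)$ changes the loss, the trace and the left side of (14) by at most $\beta^2/10$ each. By (7) and the safety of $W^*$,
$$\ell(W^*;\Sigma_t(x))\le\tfrac49\operatorname{tr}\Sigma_t(x).$$
If line 6 triggers an update, then $\ell(W;\Sigma_t(x))$ exceeds the right side by at least $0.8\beta^2$. Since $\Sigma_t(x)\succeq0$, convexity again gives (14).

By (14), each update decreases $|W-W^*|_F^2$ by at least $\beta^4/(4\Gamma^2)$. The number of updates is therefore at most
$$U=\lceil16\Gamma^2\Lambda^2m(L+1)/\beta^4\rceil .$$

When line 6 triggers no update, the identity $(I-DW)H=H-D$ gives (8) with $|x|^2$ in the last term. By causality, we may replace $x$ by its truncation at time $t$. ∎

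### B.4 Proof of Lemma 6

By Cauchy's estimate, $\Phi$ is $2\kappa^2$-Lipschitz and $Q$ is $2\kappa^3$-Lipschitz on $|q|\le1+1/(2\kappa)$.

**The first decoder.** Since $R[0]=[I\ 0]$, we have $Q[0]E=0$, and $[\Phi[0]\ E]$ is block unit triangular with inverse of norm at most $1+\kappa$. The Lipschitz bounds give (3) for $D=E$ and $s=\beta$.

**Averaging over shifts.** Tile the integers by intervals of length $T$, with a uniform offset independent of $H$. Extend signals by zero to negative times. Let $\mathbf H$ apply $H$ separately on each tile, and define $\mathbf D$ and $\mathbf Q$ in the same way from $D$ and $Q_s$. Then $G=\mathbb E\mathbf H$ is the filter obtained from $\mathbb EH$ by formula (6). Consequently $\|\hat G-G\|\le T\varepsilon\le\beta$.

Two times at distance $l$ lie in different tiles with probability at most $l/T$. For $Y\in\{D,Q_s\}$ and any deterministic $x$, Minkowski's inequality gives
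$$\big(\mathbb E\|(Y-\mathbf Y)x\|_t^2\big)^{1/2}\le\sum_l|Y[l]|\sqrt{l/T}\,\|x\|_t\le\beta\|x\|_t. \tag{15}$$
Here we used $|Y[l]|\le\kappa^2(1+\beta)^{-l}$ and $T=\beta^{-6}$. The same bound holds for the adjoints on times $0,\dots,t$.

Fix $x$ and $t$, and put $\sigma^2=\mathbb E\|\mathbf Hx\|_t^2$. Summing (8) over tiles and using (15),
$$\big(\mathbb E\|\mathbf Hx-Dx\|_t^2\big)^{1/2}\le\tfrac23\sigma+3\beta\|x\|_t .$$
Together with $\|x\|_t\le\Lambda\|Dx\|_t$, this yields
$$\|x\|_t\le2\Lambda\sigma,\qquad\mathbb E\|\mathbf Hx-Dx\|_t^2\le\big(\tfrac23+6\Lambda\beta\big)^2\sigma^2. \tag{16}$$

We draw three consequences.

First, the mean minimizes mean squared distance, so the variance $\sigma^2-\|Gx\|_t^2$ obeys the second bound in (16). Since $\sqrt5/3>0.745$, we get $\|\hat Gx\|_t\ge0.744\sigma$.

Second, (7) gives $\|\mathbb E\mathbf Q\mathbf Hx\|_t\le\rho\sigma$. For a deterministic unit signal $w$ on $0,\dots,t$, the adjoint form of (15) gives
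$$\mathbb E\langle w,(Q_s-\mathbf Q)\mathbf Hx\rangle=\mathbb E\langle(Q_s-\mathbf Q)^\top w,\mathbf Hx\rangle\le\beta\sigma .$$
Thus $\|Q_s\hat Gx\|_t\le(\rho+\beta+2\kappa^2\Lambda\beta)\sigma\le1.001\rho\sigma$.

Third, expanding the square in (16) gives
$$2\langle Dx,Gx\rangle_t\ge\|Dx\|_t^2+\sigma^2/2\ge\sqrt2\,\sigma\|Dx\|_t,$$
while $\|(\hat G-G)x\|_t\le2\Lambda\beta\sigma$. Altogether,
$$Q_s\hat G\preccurlyeq1.35\rho\,\hat G,\qquad I\preccurlyeq3\Lambda\hat G,\qquad\langle Dx,\hat Gx\rangle_t\ge0. \tag{17}$$

**Invertibility.** For $\tau\in[0,1]$ let $X=(1-\tau)D+\tau\hat G$. By the last part of (17),
$$\sqrt2\,\|Xx\|_t\ge(1-\tau)\|Dx\|_t+\tau\|\hat Gx\|_t .$$
Therefore $Q_sX\preccurlyeq\frac12X$ and $I\preccurlyeq5\Lambda X$. By Parseval's identity, these relations imply the corresponding pointwise inequalities on $|q|=1$.

Now $Q_s(q)$ is the identity on the range of the injective matrix $\Phi_s(q)$. It follows that $\det[\Phi_s\ X]\ne0$ on the unit circle for every $\tau$. By the argument principle, the number of zeros in the disc does not depend on $\tau$, and there are none at $\tau=0$. Hence $[\Phi_s\ \hat G]$ and $[\Phi_s\ \Psi]$ are invertible on the closed unit disc.

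**Normalization.** Since $O^{-1}$ is causal, (17) gives $Q_s\Psi\preccurlyeq1.35\rho\,\Psi$. It also gives $|x|\le\sqrt2|\Psi(q)x|$ on $|q|=1$.

At a point of the unit circle, suppose that $w=\Phi_sa+\Psi x$. Then $(I-Q_s)w=(I-Q_s)\Psi x$, so
$$|\Psi x|\le\frac{1+\kappa^2}{0.73}|w|\le2\kappa^2|w| .$$
Consequently $|x|\le3\kappa^2|w|$ and $|a|=|R_s(w-\Psi x)|\le3\kappa^3|w|$. By the maximum principle,
$$\big\|[\Phi_s\ \Psi]^{-1}\big\|\le4\kappa^3=\Lambda/2. \tag{18}$$

**Increasing $s$.** Let $\lambda=1-3\beta$. For $|q|\le1+\beta$ we have $|\lambda q|<1$ and $|(s+\beta)q-s\lambda q|\le5\beta$. By (11) and the Lipschitz bound on $\Phi$,
$$\big\|[\Phi_{s+\beta}\ D^+]-[\Phi_{s\lambda}\ \Psi_\lambda]\big\|_{(1+\beta)}\le11\kappa^2\beta\le1/\Lambda .$$
Together with (18), this proves the first condition in (3). In particular, $\|x\|_t\le\Lambda\|D^+x\|_t$.

By (1), $Q_{s\lambda}\Psi_\lambda\preccurlyeq1.35\rho\,\Psi_\lambda$. Using (11) and the Lipschitz bound on $Q$,
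$$\|Q_{s+\beta}D^+x\|_t\le1.35\rho\|D^+x\|_t+12\kappa^3\beta\|x\|_t\le\mu\|D^+x\|_t ,$$
because $1.35<15/11$ and $\kappa^3\Lambda\beta/\rho$ is sufficiently small. ∎

### B.5 Proof of Theorem 3

If line 1 never ends, then $z=0$. Otherwise it ends with $0<\|z\|_t=|f_t|\le F$.

An epoch contains at most $(U+1)/\beta$ batches and at most $N(U+1)/\beta$ runs. By (R1), it multiplies $\max\{F,\|z\|_t\}$ by at most some $C_2=\exp(\mathrm{poly})$, whatever happens during it. Hence $\|z\|_t\le C_2F$ until the first epoch that starts with $\|z\|_{t_0-1}\ge F$.

Consider any epoch that starts with $\|z\|_{t_0-1}\ge F$. As long as its batches are accurate, Lemmas 5 and 6 show by induction that every decoder is good and that no stage is aborted. By Lemma 4 and a union bound, the conditional probability that the epoch is ever aborted is at most $\varepsilon(U+1)/\beta\le1/2$.

An epoch that is not aborted lasts forever. Therefore, for every integer $k\ge1$,
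$$\Pr\big(\|z\|>C_2^{\,k+1}F\big)\le2^{-k}.$$
Taking $k=\lceil\log_2(1/\delta)\rceil$ proves the theorem. ∎
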